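\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Db}{\overline{D}}

\begin{document}

\title{A Direct Proof of the Discount Threshold for Two-Agent Data Exchange
under Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents that estimate coupled states gain from each other's measurements,
but each loses privacy by disclosing its own. For a linear Gaussian model with
an infinite horizon and publicly observed actions, Belmega, Sankar and Poor
proved that trigger strategies sustain a data-sharing agreement as a subgame
perfect equilibrium when each agent's discount factor exceeds an explicit
threshold. This paper gives a simpler proof of that theorem. Every departure
from the agreement is charged to the fidelity lost one stage later, and one
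inequality then bounds all deviations at once. The proof needs no reduction to
one-stage or first deviations, no continuation values and no optimization. It
also covers the threshold itself, below which no pure equilibrium keeps the
agreement at every stage. For the centralized version of the model, with a
fidelity weight larger than one and non-degenerate parameters, the same
authors' count of the pure Nash equilibria is recovered from a single scalar
equation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Operators of neighboring regions of a power grid take measurements that depend
on each other's states. Exchanging these measurements improves their
estimates, but it also discloses information that each would like to keep from
a competitor. Sankar et al.\ \cite{SKTP} named this conflict \emph{competitive
privacy}. For two agents with Gaussian states, they determined how much one
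agent must leak for the other to reach a given distortion.

Belmega, Sankar and Poor \cite{BSP} asked which points of this tradeoff the
agents will actually choose. A selfish agent who meets the other only once
shares as little as it is allowed to. Their main result
\cite[Theorem~5]{BSP} concerns an indefinitely repeated interaction with
observed actions. Suppose that an agreement costs agent $j$ an extra leakage
$c_j$ per stage and brings it a fidelity gain $b_j$. If the discount factors
satisfy $\rho_j>c_j/b_j$ for both agents, then it is a subgame perfect
equilibrium to keep the agreement until somebody breaks it and to share the
minimum afterwards. Punishments of a similar kind were later used for agents
that track a Markov chain \cite{NPK}.

The proof in \cite{BSP} invokes the one-stage-deviation principle, evaluates
the deviator's discounted payoff in closed form, and maximizes a ratio of
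payoff differences by differentiation. The simplest earlier route that we know
is the textbook treatment \cite{FT,Gibbons} of Friedman's trigger strategies
\cite{Friedman}. It avoids the differentiation but keeps two steps. First,
arbitrary deviations are reduced to special ones, either by the
one-stage-deviation principle or by locating the first deviation and
optimizing the play from there on. Second, the values of conforming and of
deviating are computed, and the inequality between them is solved for the
discount factor.

The objective of this paper is to remove both steps. Our argument is that
\emph{each departure from the agreement saves at most $c_j$ now and is
followed by a loss of $b_j$ at the next stage}. Distinct departures have
distinct next stages, so no set of departures is profitable when
$c_j\le\rho_jb_j$. Written out, this is inequality \eqref{eq:charge} in
Appendix~\ref{app:repeated}. The textbook argument is itself short, and it
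applies to more general games. The saving here comes from the payoff being a
sum of two terms, each controlled by one agent.

The ingredients have precedents. The closest is the \emph{effective payoff} of
Kamihigashi and Furusawa \cite{KF}, to whom we owe the idea of pairing a
player's own term at one stage with the opponent's term at the next. They use
it to characterize equilibria in which each player reacts only to the other's
last action. The trigger strategy, which also depends on a player's own past
actions, is outside that class. Additivity is likewise exploited in \cite{LHG}
for reactive strategies in undiscounted games with finitely many actions. The
threshold is the familiar cost-to-benefit rule of direct reciprocity
\cite{Nowak}. Our contribution is therefore a proof, and we claim no novelty
for the threshold or its sharpness.

We also give a short proof of the principal result of \cite{BSP} on
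centralized control, the count of Nash equilibria for a fidelity weight $q>1$
\cite[Theorem~2]{BSP}, under the non-degeneracy conditions implicit there. The
original proof distinguishes many positions of two best-response curves and
details only some of them. Ours uses the reduction of an aggregative game to
one equation in the sum of the actions, a device that goes back to Selten
\cite{Selten} (see also \cite{CH}).

Section~\ref{sec:sys} recalls the model. Section~\ref{sec:central} treats the
centralized game and Section~\ref{sec:repeated}, which is independent of it,
treats the repeated game. Section~\ref{sec:conclusion} concludes, and the
proofs are in the appendices.

\section{System Model}
\label{sec:sys}

Throughout, $j\in\{1,2\}$ denotes one agent and $i$ the other. Agent $j$
observes independent samples of
\begin{equation}
Y_j=X_j+\alpha_jX_i+Z_j ,
\end{equation}
where $\alpha_j>0$ and $X_1,X_2,Z_1,Z_2$ are independent centered Gaussian
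variables. The state $X_j$ has variance one and the noise $Z_j$ has variance
$\sigma_j^2$. The \emph{distortion} $D_j$ is the mean-squared error of agent
$j$ in estimating $X_j$. The \emph{leakage} $L_j$ is the mutual information
per sample between its states and everything that agent $i$ observes or
receives.

Put $V_j=1+\alpha_j^2+\sigma_j^2$, $E=\alpha_1+\alpha_2$, and
\begin{gather*}
n_j=\frac{V_i-\alpha_iE}{V_1V_2-E^2},\qquad
m_j=\frac{\alpha_jV_i-E}{V_1V_2-E^2},\\
D_{\min,j}=1-\frac{\alpha_i^2V_j+V_i-2\alpha_iE}{V_1V_2-E^2},\quad
D_{\max,j}=1-\frac1{V_j}.
\end{gather*}
As in \cite{BSP}, we assume that $D_{\min,j}>0$ and that these quantities and
$\gamma_j=(n_j/m_j)^2$ are well defined. The following result serves only to
define the payoffs.

\begin{theorem}[{\cite[Theorem~2]{SKTP}}]
\label{th:tradeoff}
For $D_{\min,i}\le D_i\le D_{\max,i}$, the least leakage of agent $j$ that
allows agent $i$ to reach distortion $D_i$ is
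\begin{equation}
L_j(D_i)=-\tfrac12\log\big(D_{\min,j}+\gamma_j(D_i-D_{\min,i})\big).
\label{eq:leak}
\end{equation}
\end{theorem}

From $D_{\max,i}$ onwards no data need be sent, and $L_j$ is
constant.\footnote{The constant is
$I(X_j;Y_i)=\frac12\log(V_i/(V_i-\alpha_i^2))$, which is the value of
\eqref{eq:leak} at $D_{\max,i}$. It appears in \cite{SKTP,BSP} with $\alpha_i$
in place of $\alpha_i^2$, which we read as a misprint.}

The action of agent $j$ is the distortion that it grants to the other agent:
\[
a_j\in\mathcal A_j=[D_{\min,i},\Db_i].
\]
Here $\Db_i>D_{\min,i}$ is a given target that represents the minimum sharing
requirement. We write $\Delta=\mathcal A_1\times\mathcal A_2$. Since
$D_{\min,j}>0$ and $\gamma_j\ge0$, the function $L_j$ is bounded and
non-increasing on $\mathcal A_j$. In particular,
\begin{equation}
L_j(a_j)\ge L_j(\Db_i)\qquad\text{for all }a_j\in\mathcal A_j .
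\label{eq:min}
\end{equation}

\section{Centralized Solution via a Scalar Equation}
\label{sec:central}

In this section only, we assume that $\Db_j\le D_{\max,j}$ and $\gamma_j>0$
for both agents, as the formulas of \cite[Sec.~III]{BSP} require. In the
common goal game $\mathcal G_{\rm sys}$, a controller gives both agents the
payoff
\begin{equation}
u_{\rm sys}(a)=-L_1(a_1)-L_2(a_2)
+\frac q2\log\frac{\Db_1+\Db_2}{a_1+a_2},
\label{eq:sys}
\end{equation}
where $q$ is the weight placed on fidelity. A Nash equilibrium (NE) is a point
of $\Delta$ at which each action maximizes \eqref{eq:sys} given the other.

Define $\theta_j=D_{\min,j}\,m_j^2/n_j^2-D_{\min,i}$ and
\[
z_-=\max_j\,(D_{\min,i}+\theta_j),\qquad
z_+=\min_j\,(\Db_i+\theta_j).
\]
The two partial derivatives of \eqref{eq:sys} vanish on the
\emph{best-response lines} $(q-1)a_j=a_i-q\theta_j$. For $q>1$ with $q\ne2$,
these lines meet at
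\[
a^\circ=(z^\circ-\theta_1,\,z^\circ-\theta_2),\qquad
z^\circ=\frac{\theta_1+\theta_2}{2-q}.
\]
The next statement is \cite[Theorem~2]{BSP}, with the cases and the meaning of
``generic'' made explicit.

\begin{theorem}
\label{th:central}
Under the assumptions of this section, let $q>1$. Then
$\mathcal G_{\rm sys}$ has
\begin{enumerate}
\item three NE if $q<2$ and $z_-<z^\circ<z_+$, that is, if $q<2$ and $a^\circ$
is interior to $\Delta$;
\item two NE if $q<2$, $z_-<z_+$ and $z^\circ\in\{z_-,z_+\}$, in which case
$a^\circ$ is on the border of $\Delta$;
\item infinitely many NE if $q=2$, $z_-<z_+$ and $\theta_1+\theta_2=0$, in
which case the best-response lines coincide;
\item exactly one NE otherwise.
\end{enumerate}
For a fixed network and fixed targets, cases 2) and 3) occur for at most two
values of $q$. For fixed $q$, fixed $\sigma_1^2,\sigma_2^2>0$ and targets
$\Db_j=D_{\min,j}+\lambda_j(D_{\max,j}-D_{\min,j})$ with fixed
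$\lambda_j\in(0,1]$, they occur only for $(\alpha_1,\alpha_2)$ in a set of
Lebesgue measure zero.
\end{theorem}

The proof is in Appendix~\ref{app:central}. Intuitively, the equilibria are
the zeros of a function that decreases everywhere except possibly on one
interval, where its slope is $2-q$. Such a graph generically crosses the axis
once or three times.

\section{Discounted Repeated Games}
\label{sec:repeated}

Without a controller, agent $j$ weighs its own leakage against its own
fidelity. For a weight $q_j>0$, its stage payoff is
\begin{equation}
u_j(a)=-L_j(a_j)+\frac{q_j}2\log\frac{\Db_j}{a_i}.
\label{eq:stage}
\end{equation}
We call the second term the \emph{fidelity} of agent $j$. It is bounded and
non-negative, depends only on the action of agent $i$, and vanishes when that
action is $\Db_j$.

\subsection{Strategies, Payoffs and Agreements}

The agents choose actions simultaneously at stages $t=1,2,\dots$, and both
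observe the resulting profile $a^{(t)}\in\Delta$. A \emph{history} is a
finite, possibly empty, list of profiles. A (pure) \emph{strategy} of agent
$j$ assigns an action in $\mathcal A_j$ to every history. Agent $j$ has a
discount factor $\rho_j\in(0,1)$, which may be read as its belief that another
stage will follow, and it maximizes
\begin{equation}
v_j=(1-\rho_j)\sum_{t\ge1}\rho_j^{t-1}u_j(a^{(t)}).
\label{eq:discounted}
\end{equation}
The series converges absolutely because $u_j$ is bounded.

\begin{definition}
A pair of strategies is a Nash equilibrium if neither agent can increase its
payoff \eqref{eq:discounted} by changing its own strategy. It is a subgame
perfect equilibrium if the same holds in the game that follows every history.
\end{definition}

\begin{definition}
An agreement is a profile
$a^*=(D_2^*,D_1^*)\in[D_{\min,2},\Db_2)\times[D_{\min,1},\Db_1)$. The trigger
strategy of agent $j$ plays $D_i^*$ if every earlier profile was $a^*$ (in
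particular, at the first stage), and plays $\Db_i$ otherwise.
\end{definition}

The cost and the benefit of an agreement to agent $j$ are
\begin{equation}
\begin{aligned}
c_j&=L_j(D_i^*)-L_j(\Db_i)\ge0,\\
b_j&=\frac{q_j}2\log\frac{\Db_j}{D_j^*}>0 .
\end{aligned}
\label{eq:cb}
\end{equation}

\subsection{Sustainable Agreements}

We can now state the main theorem.

\begin{theorem}
\label{th:repeated}
Assume that $D_{\min,j}>0$ for both agents, and let $a^*$ be an agreement. If
\begin{equation}
1>\rho_j\ge\frac{c_j}{b_j}
=\frac{2\,[L_j(D_i^*)-L_j(\Db_i)]}{q_j\log(\Db_j/D_j^*)}
\label{eq:threshold}
\end{equation}
for $j=1,2$, then the trigger strategies form a subgame perfect equilibrium.
Conversely, if $\rho_j<c_j/b_j$ for some $j$, then no pure Nash equilibrium of
the repeated game plays $a^*$ at every stage.
\end{theorem}

The proof is in Appendix~\ref{app:repeated}. The first assertion contains
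\cite[Theorem~5]{BSP}, which assumes strict inequality in
\eqref{eq:threshold}. That theorem also assumes that both agents strictly
prefer the agreement to minimal sharing. This means $b_j>c_j$, which already
follows from \eqref{eq:threshold}.

The proof explains the form of the threshold. Although the punishment lasts
forever, the condition $c_j\le\rho_jb_j$ compares just one stage of leakage
with one stage of fidelity, received one stage later.

\begin{remark}
The proof uses nothing about $L_j$ beyond boundedness and \eqref{eq:min}.
Sharing too little, sharing too much and departing infinitely often are all
covered by the same inequality. Since the inequality holds along every path of
play, randomized deviations do not help either.
\end{remark}

Parameters that change over time are left for future work in \cite{BSP}.
Because the proof compares only consecutive stages, it gives a sufficient
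condition in that setting too.

\begin{corollary}
\label{cor:varying}
Let the network parameters, targets, weights and agreements follow a
deterministic schedule known to both agents. Suppose that every stage meets
the assumptions of Section~\ref{sec:sys} and that the stage payoffs are
uniformly bounded. Let $c_j^{(t)}$ and $b_j^{(t)}$ be the quantities
\eqref{eq:cb} at stage $t$. If
\[
c_j^{(t)}\le\rho_j\,b_j^{(t+1)}\qquad\text{for all }t\text{ and }j,
\]
then it is a subgame perfect equilibrium to follow the scheduled agreements
until either agent departs from them, and to share the minimum afterwards.
\end{corollary}

\section{Concluding Remarks}
\label{sec:conclusion}

In the two-agent competitive privacy game, each agent controls its own leakage
and the other's fidelity. This separation allows every departure from an
agreement to be charged to the following stage, which yields the exact
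threshold on the discount factors. In the centralized game with $q>1$, the
agents interact only through the total distortion, and a scalar equation
counts the equilibria. We have not revisited the stability of these equilibria
or the case $q\le1$, both of which are discussed in \cite{BSP}.

Like the theorem that it proves, our argument for the repeated game assumes
that actions are observed without error. It does not address noisy monitoring.

\appendices

\section{Proof of Theorem \ref{th:central}}
\label{app:central}

By \eqref{eq:leak}, $L_j(a_j)=-\frac12\log(\gamma_j(a_j+\theta_j))$, and
$a_j+\theta_j>0$ on $\mathcal A_j$. Hence $\partial u_{\rm sys}/\partial a_j$
is a positive multiple of $1/(a_j+\theta_j)-q/(a_1+a_2)$, and it has the sign
of
\[
z-\theta_j-a_j,\qquad\text{where } z=(a_1+a_2)/q .
\]
Since $q>1$, this expression is strictly decreasing in $a_j$. So $a_j$ is a
best response exactly when the expression is zero, or is positive with $a_j$
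at the right end of $\mathcal A_j$, or is negative with $a_j$ at the left end.
Equivalently, $a_j=P_j(z-\theta_j)$, where $P_j(x)$ is the point of
$\mathcal A_j$ nearest to $x$. The NE are therefore in bijection with the
zeros of
\[
\varphi(z)=P_1(z-\theta_1)+P_2(z-\theta_2)-qz .
\]

The function $\varphi$ is continuous and piecewise affine, and
$\varphi(z)\to\mp\infty$ as $z\to\pm\infty$. For $z_-\le z\le z_+$, neither
projection moves its argument, so
\begin{equation}
\varphi(z)=(2-q)z-\theta_1-\theta_2 .
\label{eq:middle}
\end{equation}
Elsewhere at least one projection is locally constant, and the slope is at
most $1-q<0$. If $q>2$ or $z_-\ge z_+$, then $\varphi$ is strictly decreasing
and has exactly one zero.

Otherwise $\varphi(z_-)\le\varphi(z_+)$. Besides the zeros of
\eqref{eq:middle} in $[z_-,z_+]$, there is one zero to the left if
$\varphi(z_-)<0$, one to the right if $\varphi(z_+)>0$, and no other. The
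total is thus three if $\varphi(z_-)<0<\varphi(z_+)$, two if exactly one of
these two values vanishes, infinite if both vanish, and one if they have the
same strict sign. By \eqref{eq:middle}, the first three alternatives are cases
1)--3).

It remains to prove genericity. Cases 2) and 3) require
\begin{equation}
(2-q)z=\theta_1+\theta_2\quad\text{for some }z\in\{z_-,z_+\}.
\label{eq:exceptional}
\end{equation}
As $z_\pm>0$, this holds for at most two values of $q$. For the last claim,
each of $z_\pm$ is one of the four numbers $e+\theta_j$, with $e$ an endpoint
of $\mathcal A_j$. So \eqref{eq:exceptional} implies one of four equations
between rational functions of $(\alpha_1,\alpha_2)$. These functions are
defined at the origin, where $m_j=0$, $n_j=1/V_j$ and
$D_{\min,j}=D_{\max,j}>0$. There we have $e+\theta_j=0$ and
$\theta_1+\theta_2<0$. Hence none of the four equations is an identity, and
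their solution sets have measure zero.\hfill$\square$

\section{Proof of Theorem \ref{th:repeated}}
\label{app:repeated}

Fix a history and number the stages that follow it $t=1,2,\dots$. Let agent
$i$ use its trigger strategy, and let agent $j$ use any strategy.

If the history contains a profile other than $a^*$, agent $i$ plays $\Db_j$
forever, whatever agent $j$ does. By \eqref{eq:min}, the prescribed action
$\Db_i$ is then optimal at every stage.

Otherwise, conforming produces $a^*$ at every stage. Let
$N=\{t\ge1:a_j^{(t)}\ne D_i^*\}$ be the set of stages at which agent $j$
departs from the agreement. Compared with $a^*$, it saves at most $c_j$ in
leakage at each stage in $N$, by \eqref{eq:min}, and nothing at the other
stages. Its fidelity is always $b_j$ or $0$, and is $0$ just after each stage
in $N$. Thus
\begin{equation}
u_j(a^{(t)})-u_j(a^*)\le
c_j\mathbf 1_{\{t\in N\}}-b_j\mathbf 1_{\{t-1\in N\}} .
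\label{eq:charge}
\end{equation}
Summing with the weights in \eqref{eq:discounted}, its gain over conforming is
at most
\begin{equation}
(1-\rho_j)\sum_{t\in N}\rho_j^{t-1}\,(c_j-\rho_jb_j)\le0 .
\label{eq:sum}
\end{equation}
This proves subgame perfection, and with it \cite[Theorem~5]{BSP}.

For the converse, take any pair of strategies that plays $a^*$ at every stage,
and let agent $j$ switch to playing $\Db_i$ always. It saves $c_j$ at every
stage. Its fidelity is unchanged at the first stage and, being non-negative,
falls by at most $b_j$ at each later one. Its gain is therefore at least
$c_j-\rho_jb_j$, which is positive if $\rho_j<c_j/b_j$.\hfill$\square$

\section{Proof of Corollary \ref{cor:varying}}

Follow the first part of Appendix~\ref{app:repeated}, renumbering the schedule
together with the stages. The argument after a broken agreement is unchanged.
After any other history, \eqref{eq:charge} holds at stage $t$ with the payoff,
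agreement, cost and benefit of that stage. The bracket in \eqref{eq:sum}
becomes $c_j^{(t)}-\rho_jb_j^{(t+1)}$, which is non-positive by assumption.
All the series converge absolutely because the stage payoffs are uniformly
bounded.\hfill$\square$

\begin{thebibliography}{11}

\bibitem{SKTP}
L.~Sankar, S.~Kar, R.~Tandon, and H.~V. Poor, ``Competitive privacy in the
smart grid: An information-theoretic approach,'' in \emph{Proc. IEEE
SmartGridComm}, 2011, arXiv:1108.2237.

\bibitem{BSP}
E.~V. Belmega, L.~Sankar, and H.~V. Poor, ``Enabling data exchange in
interactive state estimation under privacy constraints,'' arXiv:1411.2498,
2014.

\bibitem{NPK}
K.~Ntemos, G.~Pikramenos, and N.~Kalouptsidis, ``Dynamic information sharing
and punishment strategies,'' arXiv:2103.14979, 2021.

\bibitem{FT}
D.~Fudenberg and J.~Tirole, \emph{Game Theory}. MIT Press, 1991.

\bibitem{Gibbons}
R.~Gibbons, \emph{Game Theory for Applied Economists}. Princeton University
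Press, 1992.

\bibitem{Friedman}
J.~W. Friedman, ``A non-cooperative equilibrium for supergames,'' \emph{Review
of Economic Studies}, vol.~38, no.~1, pp.~1--12, 1971.

\bibitem{KF}
T.~Kamihigashi and T.~Furusawa, ``Global dynamics in repeated games with
additively separable payoffs,'' \emph{Review of Economic Dynamics}, vol.~13,
2010.

\bibitem{LHG}
F.~Lesigang, C.~Hilbe, and N.~E. Glynatsi, ``Characterisation of reactive Nash
equilibria in repeated additive games,'' arXiv:2606.27653, 2026.

\bibitem{Nowak}
M.~A. Nowak, ``Five rules for the evolution of cooperation,'' \emph{Science},
vol.~314, pp.~1560--1563, 2006.

\bibitem{Selten}
R.~Selten, \emph{Preispolitik der Mehrproduktenunternehmung in der statischen
Theorie}. Springer, 1970.

\bibitem{CH}
R.~Cornes and R.~Hartley, ``The geometry of aggregative games,'' University of
Manchester, Economics Discussion Paper EDP-0514, 2005.

\end{thebibliography}

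\end{document}
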